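# Sup-norm limits of learning individual heterogeneity with generated regressors under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the structural model $Y=\theta(X)T+m(V)+\varepsilon$, in which the control variable $V$ is generated with error at most $r$. The marginal densities are bounded and the two components have correlation at most $\rho<1$, but the dependence between $X$ and $V$ is otherwise arbitrary. These conditions give the usual $L^2$ rates. We show that uniform estimation can be polynomially harder. If $1\le|T|\le\tau$, the loss is governed by the exponent $p=2+4\operatorname{arccosh}(1/\rho)/\log\tau$. For a scalar control and smoothness $\beta\ge1$, the minimax sup-norm rate is exactly
$$(\log n/n)^{\beta/(2\beta+d_x)}+r^{p\beta/(p\beta+1)}.$$
With several controls a third term appears, even when $V$ is observed, and it can exceed the usual rate for unstructured regression on all the variables. We determine its exponent in all dimensions $d_x\ge d_v$ when $\beta\le1$. Structured networks trained adversarially on a suitable preprocessed output attain these rates.

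## 1 Introduction

Decisions aimed at individuals require an estimated effect to be accurate for every type of individual, and not only on average. When the treatment is endogenous or the sample is selected, this effect is commonly estimated together with a control function, whose argument comes from a first stage.

Ding and Shi (2024) propose a network for this problem, with one module for the parameter function and one for the control function. They build on Farrell et al. (2020) and on the adversarial training scheme of Imaizumi (2023). Their density assumption concerns only the marginal distributions. They obtain the sup-norm rate $n^{-\beta/(2\beta+d_x+d_v)}$, up to logarithms, and use uniform convergence to handle the generated inputs. The result assumes a preprocessed output that already converges at that rate. This leaves a question: how accurate can any preprocessing be when the dependence between characteristics and controls is unrestricted?

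Earlier work suggests that uniformity should cost only a logarithm. In $L^2$, additive components are estimable at the rate of the largest component (Stone, 1985), and a positive angle between the components suffices (Wahl, 2014). Uniform results for additive and varying-coefficient models lose only logarithms, but assume bounded bivariate densities (Mammen et al., 1999; Lee et al., 2012). The recent minimax analysis of unknown dependent designs by Ferrere et al. (2026) concerns $L^2$ loss and also bounds the joint density. Even in the ill-posed instrumental variable models of Chen and Christensen (2018), the two losses differ by at most a logarithm. Ding et al. (2026) find slow uniform convergence for least-squares ReLU networks, but that is a property of one estimator.

For a single regression on generated covariates, Mammen et al. (2012) and Wu et al. (2026) give expansions whose leading first-stage term is linear in the first-stage error. Wu et al. also study its removal and leave lower bounds open.

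We show that with two modules the cost of uniformity can be a power of $n$, for every estimator. An error in $m$ can be cancelled by an error in $\theta$ among units with small $T$. That error can in turn be cancelled by a larger error in $m$ among units with large $T$. Repeating the exchange concentrates a large error on a small group. Our main contribution is the exact exponent of this amplification, with matching statistical upper and lower bounds. To our knowledge, neither the exponent nor the resulting gap between $L^2$ and sup-norm rates has been found before for this model.

Several tools are borrowed. The stability inequality is in the spirit of the higher integrability theorem of Meyers (1963), and its proof adapts the exponential weights of Agmon (1982). The preprocessing uses the optimal linear estimators of Donoho (1994). Nearby observations are differenced as in Ahn and Powell (1993). The lower bound combines random designs, as in Robins et al. (2009), with moment matching, as in Lepski et al. (1999).

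Section 2 summarizes the rates and Section 3 gives the model and examples. Section 4 states the convergence results, Section 5 draws consequences for inference, and Section 6 concludes. Proofs are in the Appendix.

## 2 Minimax Rates for Individual Heterogeneity with Generated Regressors

Fix dimensions $d_x\ge d_v\ge1$, smoothness $\beta>0$, a treatment range $\tau>1$ and a correlation bound $\rho\in(0,1)$. Put
$$\alpha=\min(\beta,1),\qquad p=2+\frac{4\operatorname{arccosh}(1/\rho)}{\log\tau},\qquad \gamma=\frac{p\beta}{p\beta+d_v}.$$
Our rate is
$$\delta_n=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d_x}}+r^{\alpha\gamma}+\Big(\frac{\log n}{n}\Big)^{\frac{2\beta\gamma}{d_x+d_v}}. \tag{1}$$

The first term is the rate for $\theta$ when the control term is known. The second is the first-stage bias $r^\alpha$, raised to the power $\gamma<1$. The third is the same amplification applied to a bias of size about $n^{-2\beta/(d_x+d_v)}$, which an unknown design can conceal. When $d_v\le2\beta$ we have $\gamma>1/2$, and the first term dominates the third. By comparison, the standard least-squares argument gives $L^2$ error of order $n^{-\beta/(2\beta+d_x)}+r^\alpha$, whatever $\rho$ and $\tau$ are.

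For illustration, take $\beta=1$, $\tau=16$ and $\rho=0.8$, so that $p=3$.

- With a scalar control, a first-stage error $r$ costs at most order $r$ in $L^2$, and order $r^{3/4}$ in sup-norm.
- With $d_x=d_v=6$ and $r=0$, the $L^2$ rate is $n^{-1/8}$ and the sup-norm rate is $n^{-1/18+o(1)}$. This is slower than the rate $n^{-1/14}$ of Ding and Shi (2024, Corollary 2), so their preprocessing assumption cannot hold uniformly over these designs.

## 3 Model Setting and Examples

We use the scalar-treatment model of Ding and Shi (2024, Section 3):
$$Y_i=\theta^*(X_i)T_i+m^*(V_i)+\varepsilon_i,\qquad i=1,\dots,n,\quad n\ge3.$$
The vectors $W_i=(X_i,V_i,T_i)$ are i.i.d. with unknown law $P$. The second stage observes $(Y_i,X_i,T_i,\widehat V_i)$.

Let $\mathcal H$ be the unit Hölder ball of order $\beta$ on the relevant unit cube. Its members have derivatives bounded by one up to order $\lceil\beta\rceil-1$, and the highest of these are $(\beta+1-\lceil\beta\rceil)$-Hölder with constant one in the maximum norm.

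**Assumption 1 (Marginals).** *The densities of $X$ on $[0,1]^{d_x}$ and of $V$ on $[0,1]^{d_v}$ lie in $[1/2,2]$, and $1\le|T|\le\tau$.*

**Assumption 2 (Identification).** *For all square-integrable $f,g$,*
$$|\mathbb E[Tf(X)g(V)]|\le\rho\,\|Tf(X)\|_2\,\|g(V)\|_2 .$$

**Assumption 3 (Smoothness).** *$b^*=(\theta^*,m^*)\in\mathcal H^2$.*

**Assumption 4 (Generated regressors).** *For a known $r\in[0,1]$, we have $\widehat V_i\in[0,1]^{d_v}$ and $\|\widehat V_i-V_i\|_\infty\le r$. Conditionally on all $(W_j,\widehat V_j)$, the $\varepsilon_i$ are independent and satisfy $\mathbb E e^{t\varepsilon_i}\le e^{t^2/2}$ for all real $t$.*

Assumption 2 is the usual minimal-angle condition. It gives $\|Tf+g\|_2^2\ge(1-\rho)(\|Tf\|_2^2+\|g\|_2^2)$, so the model is well posed in $L^2$.

EXAMPLE 1 (*Control Function Approach*). Let $T=g^*(Z)+V$, and let $\varepsilon$ be centered and sub-Gaussian given $(X,Z,V)$. Any uniformly accurate residuals computed from $(T_j,Z_j)_{j\le n}$ may serve as $\widehat V_i$, after rescaling. No sample splitting is needed.

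EXAMPLE 2 (*Sample Selection Models*). Let $Z=(X,T,V)$ with $V$ scalar, and let the selection probability be $(1+V)/2$. Every law $P$ can arise among the selected units. In selection models $V$ is often a function of $X$ and a discrete variable, in which case $(X,V)$ has no joint density.

For pairs write $\|(f,g)\|_\infty=\max(\|f\|_\infty,\|g\|_\infty)$. The minimax risk is
$$\mathcal R_n(r)=\inf_{\widehat b}\ \sup\ \big(\mathbb E\|\widehat b-b^*\|_\infty^2\big)^{1/2},$$
where the supremum is over all data distributions satisfying Assumptions 1–4. Constants $c,C>0$ may depend on the fixed parameters, but not on $n$, $r$ or the data distribution.

## 4 Sup-norm Convergence with Generated Regressors

### 4.1 Stability of the structural decomposition

Write $\|A\|_{p,\infty}=\sup_{\lambda>0}\lambda P(|A|\ge\lambda)^{1/p}$. The first result shows that Assumption 2, a statement about second moments, controls tails up to order $p$.

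**Proposition 1.** *Under Assumptions 1 and 2, all bounded measurable $f,g$ satisfy*
$$\|g(V)\|_{p,\infty}\le C\int_0^\infty P\big(|Tf(X)+g(V)|>\lambda\big)^{1/p}\,d\lambda. \tag{2}$$

This explains $\gamma$. A function $g\in\mathcal H$ of height $\delta$ stays comparable to $\delta$ on a set of volume of order $\delta^{d_v/\beta}$. If the index $Tf+g$ is bounded by $\epsilon$, then (2) gives $\delta^{1+d_v/(p\beta)}\le C\epsilon$, that is, $\delta\le C\epsilon^\gamma$.

### 4.2 Preprocessing and adversarial training

For $u=(f,g)$, let $\widehat U(u)=(T_if(X_i)+g(\widehat V_i))_{i\le n}$, and put $\varrho=d_vr^\alpha$. Let $L$ evaluate one of the two components at a point of the grid with mesh $1/n$. Choose $w_L\in\mathbb R^n$ as the minimizer of least norm of the convex function
$$J_L(w)=\sup_{u\in\mathcal H^2}|L(u)-w'\widehat U(u)|+\varrho\|w\|_1+\sqrt{\log n}\,\|w\|_2 . \tag{3}$$
Estimate $L(b^*)$ by $\sum_iw_{L,i}Y_i$, and interpolate multilinearly to obtain $\widetilde b=(\widetilde\theta,\widetilde m)$. The construction does not use $\rho$, $\tau$ or $P$.

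**Theorem 1 (Upper bound).** *Suppose Assumptions 1–4 hold and*
$$\beta\le1,\qquad\text{or}\qquad d_v\le2,\qquad\text{or}\qquad d_x\le2\beta. \tag{4}$$
*Then $\mathbb E\|\widetilde b-b^*\|_\infty^2\le C\delta_n^2$.*

Now take $\widehat Y(x,v,t)=\widetilde\theta(x)t+\widetilde m(v)$ as the preprocessed output in the adversarial risk of Ding and Shi (2024):
$$R_n(\theta,m)=\frac1n\sum_{i=1}^n\ \sup_{(x,v)\in\Delta_h(X_i,\widehat V_i)}\big(\widehat Y(x,v,T_i)-\theta(x)T_i-m(v)\big)^2 .$$
Here $\Delta_h$ is an $\ell_q$ ball of radius $h$, $1\le q\le\infty$, intersected with the unit cube.

**Corollary 1 (Structured networks).** *Fix $h\in(0,1)$ and $B\ge1$. Let $\mathcal F_n$ be a class of pairs of functions bounded by $B$ that approximates every member of $\mathcal H^2$ uniformly within $\delta_n$. Under the conditions of Theorem 1, any estimator $\widehat b\in\mathcal F_n$ with $R_n(\widehat b)\le\inf_{\mathcal F_n}R_n+\delta_n^2$ satisfies*
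$$\mathbb E\|\widehat b-b^*\|_\infty^2\le C_{h,B}\,\delta_n^2.$$

Every sufficiently large two-module ReLU architecture qualifies.

### 4.3 Optimality

**Theorem 2 (Lower bound).** *For all values of the fixed parameters and every $\iota>0$, for large $n$ and all $r\in[0,1]$,*
$$\mathcal R_n(r)\ge c\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d_x}}+c\,r^{\alpha\gamma}+c_\iota\,n^{-\frac{2\beta\gamma}{d_x+d_v}-\iota}.$$
*The bound holds for the estimation of $\theta^*$ alone. If $\rho>2\sqrt\tau/(1+\tau)$, it also holds when $T$ is restricted to $[1,\tau]$.*

Under (4), the minimax rate is therefore $\delta_n$, up to a factor $n^{o(1)}$ in the third term only. The bounds match up to constants if also $d_v\le2\beta$. This covers a scalar control with any $d_x$ and any $\beta\ge1/2$.

## 5 Consequences for Semiparametric Inference

Ding and Shi (2024, Theorem 5) require sup-norm errors of order $o(n^{-1/4})$ for both components. Theorems 1 and 2 determine exactly when this requirement can be met uniformly over the model.

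**Corollary 2.** *We have $\mathcal R_n(r_n)=o(n^{-1/4})$ if and only if*
$$\beta>\frac{d_x}{2}\qquad\text{and}\qquad r_n^\alpha=o\big(n^{-\frac14-\frac{d_v}{4p\beta}}\big).$$

Thus first-stage accuracy $o(n^{-1/4})$ does not suffice for this rate condition.

At the inference stage, Ding and Shi also assume that the conditional Hessian $\Lambda(x,v)$ has a bounded inverse. Under squared loss, this means that $\operatorname{Var}(T\mid X,V)$ is bounded away from zero. That assumption also removes the polynomial amplification, for the same estimator.

**Corollary 3.** *Add $\operatorname{Var}(T\mid X,V)\ge c>0$ to the conditions of Theorem 1. Then, for every $\iota\in(0,\alpha)$,*
$$\big(\mathbb E\|\widetilde b-b^*\|_\infty^2\big)^{1/2}\le C_\iota\big\{(\log n/n)^{\beta/(2\beta+d_x)}+r^{\alpha-\iota}\big\}.$$

## 6 Conclusion

In $L^2$ theory, the strength of identification and the range of the treatment affect only constants. Under arbitrary dependence they determine the exponent of uniform convergence.

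The results have limits. The least favorable designs vary with $n$ and $r$. The lower bound in $r$ concerns procedures that see the first stage only through $\widehat V$, and debiasing with the raw first-stage data may improve that term. When $\beta>1$, $d_v\ge3$ and $d_x>2\beta$ all hold, we prove only the lower bound. That range remains open, as does the sharp exponent for vector treatments or a heterogeneous intercept.

# APPENDIX: PROOFS OF RESULTS

Throughout, $\eta=\log n/n$ and $z=e^{\operatorname{arccosh}(1/\rho)}>1$. Thus
$$\rho=\frac{2z}{1+z^2},\qquad \tau^{p-2}=z^4 .$$

## Appendix A: Upper Bounds

For $u=(f,g)$, write $U=Tf(X)+g(V)$. Let $U_i$ be its value at $W_i$, and put $N(\lambda)=\#\{i\le n:|U_i|>\lambda\}$. Define
$$\mathcal K=\big\{u\in\mathcal H^2:\ \widehat U(u)=e+\Delta\ \text{ for some }\|e\|_2^2\le\log n,\ \|\Delta\|_\infty\le\varrho\big\},$$
and let $\omega=\sup_{u\in\mathcal K}\|u\|_\infty\le1$.

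**Proposition 2.** *Under the conditions of Theorem 1, $\omega\le C\delta_n$ with probability at least $1-C/n$.*

### A.1 Proof of Theorem 1

By symmetry of $\mathcal H^2$, the value $J_L(w)$ is the maximum of
$$L(u)-w'\big(\widehat U(u)-e-\Delta\big)$$
over the compact convex set where $u\in\mathcal H^2$, $\|e\|_2^2\le\log n$ and $\|\Delta\|_\infty\le\varrho$. The expression is continuous and affine in each argument. The minimax theorem therefore gives
$$J_L(w_L)=\max_{u\in\mathcal K}L(u)\le\omega.$$
Since $|m^*(V_i)-m^*(\widehat V_i)|\le\varrho$,
$$|w_L'Y-L(b^*)|\le\omega+|w_L'\varepsilon|,\qquad \|w_L\|_2\le\omega/\sqrt{\log n}.$$
There are polynomially many functionals $L$. Conditionally on all $(W_i,\widehat V_i)$, the sub-Gaussian maximal inequality gives $\mathbb E\max_L|w_L'\varepsilon|^2\le C\omega^2$. Interpolation adds an error of at most $Cn^{-\alpha}\le C\delta_n$. Finally, Proposition 2 gives $\mathbb E\omega^2\le C\delta_n^2+C/n\le C\delta_n^2$. ∎

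### A.2 Proofs of the corollaries

*Corollary 1.* If $r>h/(2d_v)$, then $\delta_n$ is bounded below and the claim is trivial. Otherwise, let $(f,g)=\widehat b-b^*$ and $\zeta=\|\widetilde b-b^*\|_\infty+\delta_n$. Let $A_i$ be the supremum of $|T_if(x)+g(v)|$ over the $i$th ball. Comparison with an approximant of $b^*$ gives $n^{-1}\sum_iA_i^2\le C\zeta^2$.

Divide both domains into a fixed number of closed cubes of side at most $h/(2d_x)$. Assumption 2 with constant functions gives $\operatorname{Var}(T)\ge1-\rho^2$. With probability at least $1-Ce^{-cn}$, each cube therefore contains at least $cn$ of the $X_i$ or $V_i$, respectively, and the sample variance of $T$ is at least $c$.

On this event each cube contains an observation with $A_i\le C\zeta$. The attack on that observation can move the corresponding input throughout the cube while holding the other input fixed. Hence $f$ and $g$ oscillate by at most $C\zeta$ on each cube, and so lie within $C\zeta$ of constants $f_0,g_0$. Now $n^{-1}\sum_i(T_if_0+g_0)^2\le C\zeta^2$ forces $|f_0|+|g_0|\le C\zeta$. Apply Theorem 1, and use boundedness off the event. ∎

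*Corollary 2.* Necessity follows from the first two terms in Theorem 2. If $\beta>d_x/2$, then (4) holds and the third term of (1) is dominated by the first. This gives sufficiency. ∎

*Corollary 3.* We have $\mathbb E[U^2\mid X,V]\ge c\tau^{-2}g(V)^2$. For every $p'>2$, the inequalities of Jensen and Minkowski give
$$\|g(V)\|_{p'}\le C\|U\|_{p'}\le C\int_0^\infty P(|U|>\lambda)^{1/p'}d\lambda .$$
The proofs of Theorem 1 and Proposition 2 use Assumption 2 only through (2), and work for any exponent above 2. So we may take $\gamma$ arbitrarily close to one. The third term of (1) is then dominated by the first, because $d_v\le d_x$. ∎

### A.3 Proof of Proposition 1

Put $a=(p-2)/2$, so that $\tau^{a/2}=z$. Suppress the arguments of $f$ and $g$, and let $A=|f|+|g|$. For $\lambda>0$ define
$$F(y)=y\min(|y|,\lambda)^a,\qquad \xi=Tf\min(\sqrt\tau|f|,\lambda)^a,\qquad Q(y)=-2\xi y-\rho(\xi^2+y^2).$$
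Here $\xi$ is $T$ times a function of $X$, and $F(g)$ is a function of $V$. Assumption 2 therefore gives $\mathbb E\,Q(F(g))\le0$.

Since $|T|/\sqrt\tau\in[\tau^{-1/2},\tau^{1/2}]$, we can write $F(-Tf)=-R\xi$ with $R\in[z^{-1},z]$. Consequently
$$Q(F(-Tf))=\xi^2\{2R-\rho(1+R^2)\}\ge0,$$
because the quadratic in braces has roots $z^{-1}$ and $z$. If $|f|\ge\lambda$, then $R=1$, and this expression is at least $2(1-\rho)\lambda^p$.

The mean value inequality gives $|F(g)-F(-Tf)|\le CA^a|U|$. Each of $\xi$, $F(g)$ and $F(-Tf)$ is bounded in absolute value by $CA^{1+a}$. Thus the two values of $Q$ differ by at most $C|U|A^{p-1}$, and
$$\lambda^pP(|f|\ge\lambda)\le C\,\mathbb E[|U|A^{p-1}].$$
The same bound holds for $\lambda^pP(|U|\ge\lambda)$, since $|U|\le\tau A$. As $A\le(1+\tau)|f|+|U|$, we obtain
$$\|A\|_{p,\infty}^p\le C\,\mathbb E[|U|A^{p-1}]=C\int_0^\infty\mathbb E[A^{p-1};|U|>\lambda]\,d\lambda .$$
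For any event $E$, integrating the quantile function of $A$ gives
$$\mathbb E[A^{p-1};E]\le p\,\|A\|_{p,\infty}^{p-1}P(E)^{1/p}.$$
Substitute this bound and divide by $\|A\|_{p,\infty}^{p-1}$, the case $A=0$ being trivial. ∎

### A.4 Proof of Proposition 2

Work on the event of Lemma 1 below. Suppose $u\in\mathcal K$ has $\delta=\|u\|_\infty\ge K\delta_n$. We derive a contradiction for a large constant $K$. No other constant depends on $K$. By (1),
$$\delta^{2+d_x/\beta}\ge K\eta,\qquad \delta^{1/\gamma}\ge K\max\big(r^\alpha,\ \eta^{2\beta/(d_x+d_v)}\big). \tag{5}$$
Since $|U_i|\le|e_i|+2\varrho$,
$$N(\lambda)\le4\lambda^{-2}\log n\qquad\text{for positive }\lambda\ge4\varrho. \tag{6}$$

For $0<\lambda\le\delta$, set
$$\ell(\lambda)=c_0\,\delta^{1/\beta}(\lambda/\delta)^{1/\alpha}.$$
For small $c_0\le1$, both $f$ and $g$ oscillate by at most $\lambda/2$ on cubes of side $\ell(\lambda)$. When $\beta\le1$ this is the Hölder condition. When $\beta>1$ it follows from the interpolation inequality $\|\nabla f\|_\infty\le C\|f\|_\infty^{1-1/\beta}$ for $f\in\mathcal H$.

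**Step 1: The control component is large.** Suppose $\|g\|_\infty<\delta/4$. Then $\|f\|_\infty=\delta$, so $|f|\ge\delta/2$ on a dyadic cube of side at least $\ell(\delta)/2$. Every observation in that cube has $|U_i|>\delta/4$. Lemma 1(a) gives $N(\delta/4)\ge cn\delta^{d_x/\beta}$, which contradicts (5) and (6).

Hence $|g|\ge\delta/8$ on a cube of side $\ell(\delta/4)$, and
$$S:=\|g(V)\|_{p,\infty}\ge c\,\delta^{1/\gamma}. \tag{7}$$

Let $\bar f$ be any measurable function with $|\bar f|\le\delta$, and put $\bar U=T\bar f(X)+g(V)$. Apply (2) to $(\bar f,g)$, rescale the integration variable by $24\tau$, and split the integral at $\epsilon=c_1\delta^{1/\gamma}$. For a small constant $c_1\le1$, (7) allows the part below $\epsilon$ to be absorbed on the left. Thus
$$S\le C\int_\epsilon^\delta P(|\bar U|>24\tau\lambda)^{1/p}\,d\lambda . \tag{8}$$
For large $K$, (5) also gives $\epsilon\ge4\varrho$.

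**Step 2: The case $d_x\le2\beta$.** Take $\bar f=f$. By Lemma 1(b) and (6), the right side of (8) is at most
$$C\int_0^\delta(\eta\lambda^{-2})^{1/p}d\lambda\le C\delta^{1/\gamma}\big(\eta\,\delta^{-2-d_v/\beta}\big)^{1/p}\le CK^{-1/p}S. \tag{9}$$
This contradicts (8) for large $K$.

**Step 3: The remaining cases.** Now $\beta\le1$ or $d_v\le2$. With $\ell_0=\ell(\epsilon)$, we claim that
$$\ell_0^{d_x+d_v}\ge cK\eta^2,\qquad \epsilon^2\ell_0^{d_x}\ge cK\eta^2. \tag{10}$$
If $d_v\le2\alpha$, then $\epsilon/\delta\ge c\delta^{\alpha/\beta}$. Hence $\epsilon\ge c\delta^2$ and $\ell_0\ge c\delta^{2/\beta}$. Both left sides in (10) are then at least $c\delta^{4+2d_x/\beta}$, and (5) applies.

Otherwise $\beta\le1$ and $d_v>2\beta$, so $\ell_0=c_0\epsilon^{1/\beta}$. The first inequality follows from (5), and the second follows because $\epsilon^2\ge\ell_0^{d_v}$.

In particular $\ell_0\ge1/n$, and $\delta/\lambda\le\ell(\lambda)^{-\alpha}\le n$ on $[\epsilon,\delta]$. Take $\bar f$ from Lemma 1(c). Together with (6), it gives
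$$P(|\bar U|>24\tau\lambda)\le C\big\{\eta+\eta^2\ell(\lambda)^{-d_x}\big\}\big\{\lambda^{-2}+\ell(\lambda)^{-d_v}(S/\lambda)^p\big\}.$$
We insert the four products into (8). The product $\eta\lambda^{-2}$ is handled by (9).

The two products containing $S$ contribute at most
$$CS\int_\epsilon^\delta\Big\{\big(\eta\,\ell(\lambda)^{-d_v}\big)^{1/p}+\big(\eta^2\ell(\lambda)^{-d_x-d_v}\big)^{1/p}\Big\}\frac{d\lambda}{\lambda}\le CK^{-1/(2p)}S .$$
Here both terms in braces are negative powers of $\lambda$, so the integral is bounded by a constant times their values at $\epsilon$. We then used (10) and $\ell_0^{2d_v}\ge\ell_0^{d_x+d_v}$.

The last product contributes $C\int_\epsilon^\delta G(\lambda)\,d\lambda/\lambda$, where $G(\lambda)=\lambda\{\eta^2\lambda^{-2}\ell(\lambda)^{-d_x}\}^{1/p}$. Since $G$ is a power function, this is at most
$$CG(\epsilon)+CG(\delta)\{1+\log(\delta/\epsilon)\}.$$
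By (10), $G(\epsilon)\le CK^{-1/p}\epsilon$. By (5), $G(\delta)\le C\delta\eta^{1/p}\le CK^{-1/p}\delta^{1/\gamma}\delta^{2/p}$. The quantity $\delta^{2/p}\{1+\log(\delta/\epsilon)\}$ is bounded, so this contribution is at most $CK^{-1/p}S$.

Altogether $S\le CK^{-1/(2p)}S$, a contradiction. ∎

### Supportive results

**Lemma 1.** *Under Assumption 1, the following hold simultaneously with probability at least $1-C/n$.*

*(a) Each dyadic cube $Q\subset[0,1]^{d_x}$ of volume $|Q|\ge16\eta$ contains at least $n|Q|/8$ of the $X_i$.*

*(b) If $d_x\le2\beta$, then for all $u\in\mathcal H^2$ and $0<\lambda\le1$,*
$$nP(|U|>4\lambda)\le2N(\lambda)+C\lambda^{-2}\log n .$$

*(c) For every $u\in\mathcal H^2$ there is a measurable $\bar f$, with $|\bar f|\le\|g\|_\infty$, that has the following property. Let $\lambda\ge\|g\|_\infty/n$ be positive and $\ell\in[1/n,1]$, and suppose $f$ and $g$ oscillate by at most $\lambda/2$ on cubes of side $\ell$. Then*
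$$P(|T\bar f(X)+g(V)|>24\tau\lambda)\le C\Big(\frac1n+\frac1{n^2\ell^{d_x}}\Big)\Big\{N(\lambda)+\log n+\frac{P(|g(V)|\ge\lambda/2)}{\ell^{d_v}}\log n\Big\}.$$

*Proof.* A sum $Z$ of independent Bernoulli variables satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Therefore
$$\Pr(Z\le\mathbb EZ/2-t)\le e^{-t}. \tag{11}$$

(a) Take $t=2\log n$ in (11) and use a union bound over at most $n$ cubes.

(b) For each dyadic $\lambda\in[1/n,1]$, take a uniform $\lambda/2$-net of the indices $U$. By the Kolmogorov–Tikhomirov entropy bound, its log-cardinality is at most $C\lambda^{-d_x/\beta}\le C\lambda^{-2}$. For each net element $U^\circ$, apply (11) with $t=C\lambda^{-2}\log n$ to the count of $\{|U_i^\circ|>3\lambda/2\}$. This gives $nP(|U|>2\lambda)\le2N(\lambda)+C\lambda^{-2}\log n$. Round a general $\lambda\ge1/n$ upward. For $\lambda<1/n$ the claim is trivial.

(c) Let $G=-g(V)/T$, and let $\bar f(X)$ be the lower conditional median of $G$ given $X$. For any real $y$ and $s>0$,
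$$P(|G-\bar f(X)|>2s\mid X)\le2P(|G-y|>s\mid X). \tag{12}$$
If $|y-\bar f(X)|\le s$, this follows from an inclusion of events. Otherwise the probability on the right is at least $1/2$.

Take dyadic grids in $x$ and $v$ with sides $\ell_x,\ell_v\ge1/(2n)$, where $\ell_x\le n^{-1/d_x}$. Let $\Pi$ be the law of a pair $(W,W')$ obtained by selecting an $x$-cube $Q$ with probability $P(X\in Q)$ and drawing twice independently from $P(\cdot\mid X\in Q)$. Taking $y=G'$ in (12) gives
$$P(|T\bar f+g|>24\tau\lambda)\le2\,\Pi(|G-G'|>12\lambda). \tag{13}$$

Extend the sample to an infinite i.i.d. sequence, and retain an initial segment of independent Poisson length with mean $n/2$. Its length is at most $n$ except with probability $e^{-cn}$. Pair the first two points in each $x$-cube that contains at least two. The cubes are independent, and a cube $Q$ supplies a pair with probability at least $cn^2\ell_x^{d_x}P(X\in Q)$.

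Let $k$ be an integer-valued step function on the $v$-grid, with $|k|\le n$ and $J(k)$ nonzero cells. Define
$$E_k=\{|k(V)/T-k(V')/T'|>8\},$$
and let $Z_k$ count the sample pairs in $E_k$. There are at most $(2n)^{(d_v+1)J}$ such functions with $J(k)=J$. By (11) and a union bound, simultaneously for all grids and all $k$,
$$n^2\ell_x^{d_x}\,\Pi(E_k)\le C\{Z_k+(J(k)+1)\log n\}. \tag{14}$$

Now let $\ell_v$ and $\ell_x$ be the largest dyadic numbers not exceeding $\ell$ and $\min(\ell,n^{-1/d_x})$, respectively. On each $v$-cube, obtain $k$ by rounding the central value of $g/\lambda$ toward zero. Then $|g-\lambda k|\le2\lambda$, and $|g|\ge\lambda/2$ wherever $k\ne0$. Hence $J(k)\le C\ell^{-d_v}P(|g|\ge\lambda/2)$, and
$$\{|G-G'|>12\lambda\}\subset E_k\subset\{|G-G'|>4\lambda\}.$$
A sample pair satisfies $|G_i-G_j|\le|U_i|+|U_j|+\lambda/2$. Each pair in $E_k$ thus contains an observation counted by $N(\lambda)$. The pairs are disjoint, so $Z_k\le N(\lambda)$. Combine (13) and (14). ∎

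## Appendix B: Lower Bounds

### B.1 Proof of Theorem 2

It suffices to prove the three bounds separately. Fix a law for $T$ with $\rho_0:=|\mathbb ET|/\|T\|_2<\rho$. A fair random sign always works. If $\rho>2\sqrt\tau/(1+\tau)$, use instead the law on $\{1,\tau\}$ with $\Pr(T=\tau)=1/(1+\tau)$. All other treatments used below are positive.

**Step 1: The first term.** Let $X$ and $V$ be uniform, let $T$ have this law, and let all three be independent. Set $\widehat V=V$, $m^*=0$ and $\varepsilon=T\xi/\tau$, with $\xi$ an independent standard normal variable. Then $Y/T=\theta^*(X)+\xi/\tau$ is Gaussian regression with uniform design. Its minimax sup-norm risk over $\mathcal H$ has order $\eta^{\beta/(2\beta+d_x)}$ (Stone, 1982).

In the remaining steps $Y\in\{-1,1\}$ has conditional mean equal to the index, which will lie in $[-1,1]$. Hoeffding's lemma gives the noise condition in Assumption 4.

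**Step 2: An amplifying chain.** Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero and has sufficiently small support. On each unit cube, define a bump by evaluating $\chi$ at the volume of the centered Euclidean ball whose boundary passes through the argument. This gives smooth, compactly supported functions $\varphi$ on $[0,1]^{d_x}$ and $\psi$ on $[0,1]^{d_v}$, with the same distribution under the uniform laws. Fix a coupling of two uniform vectors under which the two bumps have a common value $H$.

For an $x$-cube $Q$ and a $v$-cube $I$, a *link* with treatment $t$ is the law obtained by mapping this coupling affinely into $Q\times I$ and setting $T=t$. Giving a cube *amplitude* $a$ means setting $\theta$ or $m$ equal there to $a$ times the rescaled bump. If $Q$ and $I$ have amplitudes $a$ and $a'$, the index on their link is $(ta+a')H$. The functions belong to $\mathcal H/2$ when every amplitude is at most a small constant times the side length of its cube to the power $\beta$.

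We use disjoint *active* cubes of total volume $O(\kappa)$, where $\kappa$ is a small constant. The active $v$-cubes avoid $I_*=[0,1/2]^{d_v}$. Such cubes can be packed by rounding their sides up to dyadic numbers and placing them in decreasing order. All mass not assigned to links goes to the *background*. Under the background, $X$ and $V$ are uniform off the active cubes, $T$ has the law fixed above, and the three are independent.

Given $\epsilon\in(0,1]$, let $L$ be the least positive integer with $\tau^L\ge\epsilon^{\gamma-1}$. Form the oriented chain of active cubes
$$I_0\to Q_1\to I_1\to\cdots\to Q_L\to I_L .$$
With $\kappa_j=\kappa\tau^{-p(L-j)}$, its links are as follows.

| Link | Treatment | Mass |
|---|---|---|
| $I_{j-1}\to Q_j$ | $\tau$ | $\kappa_j/(z\tau)^2$ |
| $Q_j\to I_j$ | $1$ | $\kappa_j$ |

Each active cube has volume equal to the total mass of the links touching it. Because $\tau^p=z^4\tau^2$, the energy condition of Lemma 2 below holds at every cube except $I_L$. Steps 3 and 4 supply the end of the chain.

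Give $I_j$ amplitude $a\tau^{L-j}$ and $Q_j$ amplitude $-a\tau^{L-j}$. The index vanishes on every link of the chain. The cubes with subscript $j$ have volume of order $\tau^{-p(L-j)}$, and
$$\tau^{-L(1+p\beta/d_v)}=\tau^{-L/(1-\gamma)}\asymp\epsilon.$$
Since $d_x\ge d_v$, all smoothness constraints hold when $|a|\le c\epsilon$. At the center $x_1$ of $Q_1$,
$$\theta(x_1)=-a\tau^{L-1},\qquad \tau^{L-1}\asymp\epsilon^{\gamma-1}. \tag{15}$$

**Step 3: The second term.** Let $r>0$ and $\epsilon=r^\alpha$. Replace $I_L$ by $I_*$, which has amplitude zero. On the last link, make $X$ and $V$ independent and uniform on $Q_L$ and $I_*$.

Let $r'$ be the largest dyadic number not exceeding $r/2$, and divide the first coordinate of $v$ into intervals of length $r'$. Let $\sigma(v)$ equal $-1$ on their left halves and $1$ on their right halves. Put
$$m_0(v)=\begin{cases}cv_1,&\beta\ge1,\\ -c(r')^\beta\sin(2\pi v_1/r'),&\beta<1.\end{cases}$$
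For small $c$, we have $m_0\in\mathcal H/2$. The average of $\sigma m_0$ over each interval is one and the same number $\Delta\asymp\epsilon$. On the last link, form $\widehat V$ by rounding $V_1$ to the midpoint of its interval. Elsewhere set $\widehat V=V$.

Under hypothesis 0, use this design and $b^*=(0,m_0)$. Under hypothesis 1, add to $b^*$ the chain functions $(f,g)$ with $a=c'\epsilon\le\Delta$. Also multiply the density of the last link by
$$1-\sigma(v)f(x)/\Delta\in[0,2].$$
This tilt preserves the law of $(X,\widehat V)$, and changes $\mathbb E[m_0(V)\mid X,\widehat V]$ on that link by $-f(X)$. It therefore cancels the added index $f(X)$. Everywhere else the added index is zero. Since $Y$ is binary, the observed data have the same law under both hypotheses.

The marginal densities equal one on active cubes and $1+O(\kappa)$ elsewhere. Lemma 2 gives Assumption 2 for both designs. By (15), the two values of $\theta^*(x_1)$ differ by at least $c\,r^{\alpha\gamma}$, which proves the second bound.

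**Step 4: A concealed bias.** Now set $\widehat V=V$. Fix $\nu>0$ and an integer $q\ge2$ with $2q\nu>1+\nu$. Constants, including $\kappa$, may depend on these choices. Put
$$\epsilon=n^{-2(1+\nu)\beta/(d_x+d_v)},\qquad k=\lceil\epsilon^{-d_v/\beta}\rceil,\qquad M=\lceil\epsilon^{-(d_x-d_v)/\beta}\rceil .$$
Then $k\le2n^{1+\nu}$ and $k\sqrt M\ge n^{1+\nu}$.

Keep the chain of Step 2 and attach $k$ branches to its end. Each branch has $v$-cubes $J_0=I_L,J_1,\dots,J_{q-1},J_q=I_*$, the intermediate ones being new active cubes. Each branch also has an independent random phase $\phi$. Under hypothesis $w\in\{0,1\}$, the phase is uniform on
$$\{\pi(l+w/2)/q:\ l=0,\dots,2q-1\}.$$
For $1\le j\le q$, define
$$s_j=\tfrac12\cos(\phi+\pi j/q),\qquad R=3z^2,\qquad \mu_j=\frac{\kappa R^{2j-1}}{kM}.$$
Stage $j$ of a branch consists of $M$ *units*. Each unit has its own active $x$-cube $Q$, an independent fair sign $\sigma$, and three components.

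| Component | Mass |
|---|---|
| Link $J_{j-1}\to Q$, with $T=1$ | $\mu_j(1+\sigma s_j)$ |
| Link $Q\to J_j$, with $T=1$ | $\mu_jR(1-\sigma s_j)$ |
| Background | $\mu_j\{R+1+(R-1)\sigma s_j\}$ |

The total mass of a unit is nonrandom. Fix the cube volumes using the link masses at $s_j=0$, so that the marginal densities on active cubes lie in $[1/2,3/2]$. At $I_L$ and at every new cube, incoming energy is at most $3/R=z^{-2}$ times outgoing energy. For small $\kappa$, Assumptions 1 and 2 therefore hold for every realization.

Let $\vartheta=(R-1)/(R+1)$. For either sign $\sigma$,
$$(1+\vartheta\sigma s)\Big\{\frac1{1+\sigma s}+\frac1{R(1-\sigma s)}\Big\}=\frac{R+1}{R}\cdot\frac{1-\vartheta^2s^2}{1-s^2}=:D(s). \tag{16}$$
For a fixed small $c_2$, give $J_j$ amplitude $a_j=c_2\epsilon\sum_{j<l\le q}D(s_l)$. Give the cube of a unit in stage $j$ amplitude
$$-a_{j-1}+c_2\epsilon\,\frac{1+\vartheta\sigma s_j}{1+\sigma s_j}.$$
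The new cubes have sides at least $c\epsilon^{1/\beta}$, so the smoothness constraints hold. By (16), mass times index on the two links of a unit equals
$$\pm\,c_2\epsilon\mu_jH(1+\vartheta\sigma s_j). \tag{17}$$

The sum $\sum_{j=1}^qD(s_j)$ has period $\pi/q$ in $\phi$. It is thus a constant $A_w$ under hypothesis $w$. All branches assign the same amplitude $a=c_2\epsilon A_w$ to $I_L$, and we use this $a$ in the chain.

The function $D$ is a power series in $s^2$ with strictly positive coefficients. Hence $D(\tfrac12\cos\phi)=\sum_{l\ge0}d_l\cos(2l\phi)$ with all $d_l>0$, and
$$A_w=q\sum_{l\ge0}(-1)^{lw}d_{lq}.$$
In particular $A_0>A_1$. By (15), $\theta^*(x_1)$ is nonrandom under each hypothesis, and its two values differ by at least $c\epsilon^\gamma$.

**Step 5: Indistinguishability.** Reveal the unit, if any, from which each observation was drawn. These labels have a fixed law, independent of the signs and phases. Observations outside the units also have a fixed law, because their index is zero.

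By the table and (17), the density of an observation given its unit is affine in $\sigma s_j$, with respect to a fixed dominating measure. Average the likelihood over the signs. A unit with one observation contributes a factor free of $\phi$. A unit with $N\ge2$ observations contributes a polynomial of degree at most $N$ in $s_j$.

Suppose that, in every branch, fewer than $2q$ observations share their unit with another observation. The likelihood of each branch is then a trigonometric polynomial in $\phi$ of degree below $2q$. Its average over any $2q$ equally spaced phases is its constant term. For such labels, the conditional laws of the data under the two hypotheses coincide.

If a branch violates this condition, then some $N\in\{2q,2q+1\}$ observations lie in at most $q$ of its units. To see this, add shared units one at a time until the count reaches $2q$, keeping as few observations from the last unit as possible but at least two. The probability of a violation in some branch is therefore at most
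$$k\sum_{N=2q}^{2q+1}n^N(qM)^q\Big(\frac{C}{kM}\Big)^N\le Ck\Big(\frac{n}{k\sqrt M}\Big)^{2q}\le Cn^{1+\nu-2q\nu}\to0 .$$

The total variation distance between the two mixtures tends to zero. Any estimator of $\theta^*(x_1)$ thus misses by at least half the separation with probability at least $1/2-o(1)$ under one of them. Hence $\mathcal R_n(r)\ge c\epsilon^\gamma$. Choosing $\nu$ small proves the third bound. ∎

### Supportive results

The *energy* of a link at its $v$-cube is its mass. Its energy at its $x$-cube is its mass times $t^2$.

**Lemma 2.** *Consider a mixture of the background, with weight at least $1/2$, and finitely many oriented links. Each link may use any coupling whose marginals on active cubes are uniform. Suppose that incoming energy is at most $z^{-2}$ times outgoing energy at every active cube. Suppose also that the links touching $I_*$ all point to it, and that their total $V$-density is below a sufficiently small constant. Then Assumption 2 holds.*

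*Proof.* On each link use $2|AB|\le z^{-1}A^2+zB^2$, where $A$ and $B$ are the variables $Tf(X)$ and $g(V)$, ordered from tail to head. Consider an active cube at which a fraction $s\le1/(1+z^2)$ of the energy is incoming. Since the marginals there are uniform, its contribution to $\mathbb ET^2f^2$ or $\mathbb Eg^2$ receives the coefficient
$$zs+z^{-1}(1-s)\le\frac{2z}{1+z^2}=\rho .$$
Under the background, independence gives $2|\mathbb E\,Tfg|\le\rho_0(\mathbb ET^2f^2+\mathbb Eg^2)$. The slack $\rho-\rho_0$ absorbs the incoming terms on $I_*$. Summing over the components,
$$2|\mathbb E\,Tfg|\le\rho\,(\mathbb ET^2f^2+\mathbb Eg^2).$$
Replace $(f,g)$ by $(tf,g/t)$ and minimize over $t>0$. ∎
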